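\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\Kerr}{\mathsf{Kerr}}
\newcommand{\Sw}{\mathsf{Sw}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\poly}{\mathsf{poly}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Strongly Nonlinear Optical Physical Unclonable Functions That Are as Hard to Model as Learning With Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optical physical unclonable function (PUF) made of layers of independent random scattering tokens and Kerr elements is proved to resist every polynomial-time modeling attack, under the Learning With Errors assumption. The device stores no key and uses no digital post-processing: scattering multiplies by a random matrix, and the Kerr phase performs the modular reduction. The attacker may be quantum, may choose binary challenges adaptively, may control inverse-polynomial perturbations of every component, and may know all tokens but one. The threshold is sharp. When light passes only between neighboring tokens, an output pixel can be learned efficiently if and only if it depends on logarithmically many mask pixels. In a transmission-matrix model, this answers two questions of Albright, Gelfand, and Dixon (2023). Conversely, linear regression learns every efficiently simulable PUF, however nonlinear, that tolerates a constant drift of its Gaussian disorder.
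\end{abstract}

\section{Introduction}
A physical unclonable function (PUF) identifies a device by its manufacturing disorder, so that no key has to be kept in memory \cite{PRTG}. A strong PUF accepts exponentially many challenges, and its response to a new one should be unpredictable to an attacker who has collected many challenge-response pairs (CRPs). This has been difficult to achieve. Many electronic designs have fallen to machine learning \cite{RSS}, and others to attacks that repeat a challenge and observe how noise affects the response \cite{Becker}.

Some PUFs do have security reductions, based on Learning Parity with Noise \cite{JHR} or Learning With Errors (LWE) \cite{WXO}. In these designs the disorder supplies a secret, and digital logic does the cryptographic computation. That logic is then exposed to the attacks that PUFs were meant to avoid.

In an integrated optical PUF, a laser shines through a programmable mask onto a scattering token, and a camera records the speckle. R\"uhrmair et al.\ \cite{RHU} showed that a linear token can be learned. Albright, Gelfand, and Dixon \cite{AGD} extended the attack to noisy responses and weakly nonlinear media. They left open whether strongly nonlinear optical PUFs are learnable, and whether LWE can be embedded in the optics itself, modular reduction included. Experiments suggest that nonlinearity impedes particular learning algorithms \cite{aSi}, but we know of no security reduction for such a device.

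Results in learning theory do not supply one. A single periodic neuron is hard to learn from Gaussian examples \cite{SZB}, and networks with random weights are hard to learn on specially constructed input distributions \cite{DV}. Neither result lets the learner choose its inputs, as the holder of a PUF can. The lower bound for chosen inputs in \cite{CGKM} uses networks whose weights are set to compute a pseudorandom function, whereas the weights of a PUF cannot be set. For deep random networks, Das et al.\ \cite{DGKP} proved statistical-query bounds and asked about cryptographic hardness. A similar question for random local quantum circuits is discussed in \cite{AHS}.

In this paper, we answer both questions of \cite{AGD}. Section \ref{sec:physics} describes a slab of independent Gaussian scattering tokens behind a mask. Every speckle grain passes through a Kerr element and then through a fixed chain of such elements that restores its level. All mixing of signals is left to the disorder. Section \ref{sec:token} shows that a token computes a random affine map modulo one. Sections \ref{sec:thread} and \ref{sec:queries} reduce LWE to predicting the device from chosen challenges (Theorem \ref{thm:main}). Section \ref{sec:slab} derives the sharp threshold, and a strong PUF that is reliable on every challenge and can be forged only with negligible probability. Section \ref{sec:drift} shows that the tolerance of any such PUF must shrink as it grows. Table \ref{tab:results} collects these results.

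The proof uses rounding to absorb the LWE error, as in \cite{BPR}, and a hybrid argument along a path, as in the tree construction of \cite{GGM} and its punctured form \cite{BW}. A random slab contains no such tree, so we use the overlap of neighboring light cones instead. Fix a target challenge and a path of tokens through the slab. The values that the target produces on this path affect all other challenges through only polynomially many states, and we reveal all of those states. They leave enough entropy on the path to serve as an LWE secret, and LWE renews that entropy in each layer. The rest of the device, including its behavior under noise, is simulated directly.

\begin{table*}[t]
\centering
\caption{Efficient learnability of optical PUFs with a mask. Hardness assumes LWE, and $\Lambda$ is the number of mask pixels on which one output pixel depends.}
\label{tab:results}
\begin{tabular}{|l||c|c|}
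\hline
Medium & Noiseless ($n$-bit accuracy) & Noisy\\ \hline\hline
Linear & learnable \cite{RHU} & learnable \cite{AGD}\\ \hline
Weakly nonlinear & learnable \cite{AGD} & learnable \cite{AGD}\\ \hline
Strongly nonlinear slab, $\Lambda=O(\log n)$ & learnable (Corollary \ref{cor:slab}) & learnable (Corollary \ref{cor:slab})\\ \hline
Strongly nonlinear slab, $\Lambda=\omega(\log n)$ & hard at depth $\le\log_2 n$ (Corollary \ref{cor:noiseless}) & hard (Corollary \ref{cor:slab})\\ \hline
Any medium stable under constant drift & learnable (Theorem \ref{thm:drift}) & learnable (Theorem \ref{thm:drift})\\ \hline
\end{tabular}
\end{table*}

\section{Preliminaries}
\subsection{Notation}
The security parameter is $n$, and all statements about our device hold for sufficiently large $n$. Its parameters are
\[
K=n^3,\quad \gamma=K^{10},\quad \epsilon=K^{-8},\quad \eta=K^{-14}.
\]
The analysis also uses
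\[
\delta=K^{-3},\quad \mu=K^{-9},\quad \kappa=n^{-7/4},
\]
and a prime $q\in[K^5,2K^5]$. The exponents are not optimized.

Phases lie in $\T=\R/\Z$. We write $\sq(\theta)$ for the sign of $\cos2\pi\theta$, applied to vectors coordinatewise. The \emph{margin} $\mar(\theta)$ is the distance from $\theta$ to $\{1/4,3/4\}$, so that $|\cos2\pi\theta|\ge4\mar(\theta)$. Distances between distributions are in total variation.

\subsection{Gaussian Probability Distributions}
A standard complex Gaussian $X$ is circularly symmetric and satisfies $\Pr[|X|>t]=e^{-t^2}$. We use the usual Chernoff bounds and the following fact.

\begin{lem}\label{lem:wrap}
A centered real Gaussian of variance $\sigma^2\ge K$, reduced modulo one, has density within $2^{-K}$ of $1$ everywhere.
\end{lem}
\begin{proof}
The density is $1+2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2}\cos2\pi j\theta$.
\end{proof}

\subsection{Physics of the PUF}\label{sec:physics}
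As in \cite{RHU,AGD}, light is a monochromatic scalar field and linear scattering is described by transmission coefficients. We take these to be independent complex Gaussians, the usual model of fully developed speckle \cite{Goodman}. Light travels forward only. The one nonlinear component is a single-mode Kerr element,
\[
\Kerr(a)=a\,e^{2\pi i\gamma|a|^2}.
\]

\emph{Switches.} A switch with input $z$ attenuates it to $x_0=z/K$ and passes it through $n$ identical pumped Kerr elements:
\begin{equation}\label{eq:switch}
x_{j+1}=-i\,\Kerr\Big(1+\frac{x_j}{8\gamma}\Big),\qquad \Sw(z)=x_n.
\end{equation}
This is a map of Ikeda type \cite{Ikeda}, used here as a binary phase regenerator (compare \cite{Slavik}).

\emph{Networks.} The layout is a layered directed graph. Layer $0$ consists of $N$ mask pixels, and layers $1,\dots,L$ contain at most $K$ tokens in total. Edges join consecutive layers, every token has a parent, and all in- and out-degrees are at most a constant $d$. The \emph{cone} $C(v)$ is the set of pixels from which $v$ can be reached.

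Each vertex $v$ emits a field $u_v\in\C^K$, whose coordinates we call channels. On a challenge $b\in\{0,1\}^N$, pixel $j$ emits $b_j\mathbf1$. A token $w$ scatters a pump beam together with the weaker light of its parents:
\begin{equation}\label{eq:device}
\begin{gathered}
a_w=p_w+\epsilon\sum_{v\to w}T_{wv}u_v,\\
z_{w,k}=\Kerr(a_{w,k}),\qquad u_{w,k}=\Sw(z_{w,k}).
\end{gathered}
\end{equation}
The entries of all $p_w\in\C^K$ and $T_{wv}\in\C^{K\times K}$ are independent standard complex Gaussians, fixed at manufacture. We call them the coefficients of $w$. No amplifier is needed, since the pumps supply the power.

For $w$ in layer $L$, a camera pixel records $|1+u_{w,k}|^2/4$. Its \emph{nominal bit} $r_{w,k}(b)$ is the sign of $\re u_{w,k}$ in Eq.~\ref{eq:device}.

\emph{Imperfections.} Each evaluation takes place in an \emph{environment}, which does the following.
\begin{enumerate}
\item It changes each coordinate of the mask fields, and each coefficient, by at most $\eta$. The changes to a token may depend on that token's coefficients.
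\item It adds an error to each $z_{w,k}$, which may depend on the vector $a_w$, and to each $x_{j+1}$, which may depend on $x_j$. These error functions are bounded by $\eta$ and are $\eta$-Lipschitz in the maximum norm.
\end{enumerate}
This covers drift, internal noise, small fabrication errors in the switches, and cross-talk within a token.

There is also a \emph{noise floor}, an independent variable $\xi$ added to each switch output in each evaluation. We require that $\xi$ be efficiently samplable, that $|\xi|\le\eta$, and that the laws of $\xi$ and $\xi+x$ be within $2^n|x|$ for all $x\in\C$. Uniform noise on a disk of any radius between $2^{-n}$ and $\eta$ qualifies.

\subsection{Learning With Errors}
Let $A\in\Z_q^{dK\times n}$ and $s\in\{\pm1\}^n$ be uniform. Let $e$ have independent entries from the distribution $\chi$ with $\chi(x)\propto e^{-\pi x^2/n^2}$ on the integers $|x|\le n^2$. We write $\Adv(t)$ for the largest advantage of a quantum circuit of size $t$ in distinguishing $(A,As+e)$ from uniform. The \emph{LWE assumption} is that $\Adv(t)$ is negligible for every $t=\poly(n)$.

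\begin{prop}[\cite{Regev,Mic}]
The LWE assumption holds unless polynomial-size quantum circuits approximate the lattice problems GapSVP and SIVP, in the worst case, within a polynomial factor.
\end{prop}

Specifically, \cite{Mic} reduces LWE with a uniform secret of dimension $\Theta(n/\log q)$ and error width $\Theta(\sqrt n)$ to the problem above. These parameters satisfy the hypotheses of the worst-case reduction in \cite{Regev}. The truncation of $\chi$ has negligible effect.

\subsection{Learning Attacks}
An \emph{attacker} is a classical or quantum circuit that makes adaptive classical queries. A query consists of a challenge and an efficiently computable environment. The answer is the list of all complex fields in layer $L$. Challenges may be repeated, so reliability attacks \cite{Becker} are included. A probably approximately correct (PAC) learner in the sense of \cite{AGD}, run on uniformly random binary masks, is a special case.

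We describe algorithms in real arithmetic. The sampled continuous variables have bounded densities, and the simulated optics has Lipschitz constant $2^{\poly(n)}$ and ends with added noise. Polynomially many bits of precision therefore make the effect of rounding smaller than the error terms below.

\section{Hardness of Learning Optical PUF Behavior}
\subsection{Modular Arithmetic in One Token}\label{sec:token}
Call a token \emph{regular} if its coefficients have modulus at most $\ln K$ and $|p_{w,k}|\ge K^{-3/2}$ for all $k$. Define
\begin{align*}
\phi_{w,k}&=\gamma|p_{w,k}|^2+\frac{\arg p_{w,k}}{2\pi}\in\T,\\
(W_{wv})_{kj}&=2\gamma\epsilon\,\re\big(\overline{p_{w,k}}\,(T_{wv})_{kj}\big)\in\R.
\end{align*}

\begin{lem}\label{lem:law}
The $\phi_{w,k}$ are independent and uniform, and are independent of the matrices $W_{wv}$ and the moduli of all coefficients. Given the moduli $|p_{w,k}|$, the entries $(W_{wv})_{kj}$ are independent centered Gaussians of variance $2K^4|p_{w,k}|^2$.
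\end{lem}
\begin{proof}
Let $\widetilde T_{wv}$ be $T_{wv}$ with row $k$ multiplied by $e^{-i\arg p_{w,k}}$. By circular symmetry, its entries are standard complex Gaussians independent of $p_w$. Now $(W_{wv})_{kj}=2K^2|p_{w,k}|\re(\widetilde T_{wv})_{kj}$, and $\arg p_{w,k}$ is uniform and independent of $|p_{w,k}|$.
\end{proof}

The variance is at least $2K$ when $|p_{w,k}|\ge K^{-3/2}$, so Lemma \ref{lem:wrap} applies. The next two lemmas show that the token multiplies by $W$ modulo one and then rounds.

\begin{lem}\label{lem:token}
Let $w$ be regular, and suppose each parent satisfies $\|u_v-s_v\|_\infty\le7\mu$ with $s_v\in\{-1,0,1\}^K$. Put $\theta=\phi_w+\sum_{v\to w}W_{wv}s_v$. If $\mar(\theta_k)\ge\delta/2$, then in every environment $z=z_{w,k}$ and $s=\sq(\theta_k)$ satisfy
\begin{equation}\label{eq:basin}
|z|\le K/2,\qquad s\re z\ge K^{-5}.
\end{equation}
\end{lem}
\begin{proof}
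Write $p=p_{w,k}$ and $a_{w,k}=p+\epsilon x+\zeta$, where $x=\sum_v(T_{wv}s_v)_k$. Then $|x|\le dK\ln K$ and
\[
|\zeta|\le\eta+\epsilon dK(7\mu\ln K+2\eta)\le2\eta.
\]
In the expansion
\[
\gamma|a_{w,k}|^2=\gamma|p|^2+2\gamma\epsilon\re(\bar px)+2\gamma\re(\bar p\zeta)+\gamma|\epsilon x+\zeta|^2,
\]
the second term is $\sum_v(W_{wv}s_v)_k$, and the last two are $O(K^{-4}\ln^2K)$. Also $a_{w,k}=p(1+O(K^{-5}))$ and $\eta\le K^{-12}|p|$. Hence
\[
z=|p|\big(e^{2\pi i\theta_k}+O(K^{-4}\ln^2K)\big).
\]
Since $s\cos2\pi\theta_k\ge2\delta$, we get $s\re z\ge|p|\delta\ge K^{-5}$ and $|z|\le2\ln K$.
\end{proof}

\begin{lem}\label{lem:switch}
Fix an environment, and let $\Sw$ denote one switch in it, before the noise floor is added. If $s\in\{\pm1\}$ and $z$ satisfy Eq.~\ref{eq:basin}, then
\[
|\Sw(z)-s|\le6\mu,\qquad|\Sw(z)-\Sw(s)|\le n^{-6n}.
\]
\end{lem}
\begin{proof}
Let $g(x)=-ie^{i\pi\re x/2}$, so that $g(\pm1)=\pm1$. Since $\gamma$ is an integer, the map in Eq.~\ref{eq:switch} equals
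\[
g(x)\Big(1+\frac{x}{8\gamma}\Big)e^{i\pi|x|^2/(32\gamma)}.
\]
On the disk $|x|\le2$, each perturbed element is therefore $g$ plus a $\mu$-Lipschitz function bounded by $\mu$. It maps the disk to itself.

Put $t_j=s\re x_j$. Then $K^{-6}\le t_0\le1/2$ and $|t_{j+1}-\sin(\pi t_j/2)|\le\mu$. While $t_j\le1/2$, we have $t_{j+1}\ge\sqrt2\,t_j-\mu\ge1.4\,t_j$. Once $|1-t_j|\le1/2$,
\[
|1-t_{j+1}|\le\frac{\pi^2}{8}(1-t_j)^2+\mu\le0.62\,|1-t_j|+\mu.
\]
So $|1-t_j|\le3\mu$ for all $j\ge j_0$, where $j_0=O(\log n)$. Then $|x_{j+1}-s|\le3\pi\mu/2+\mu\le6\mu$.

The input $s$ also satisfies Eq.~\ref{eq:basin}. Let $D_j$ be the distance between the trajectories of $z$ and $s$, and $X_j$ the distance between their real parts. We have $D_{j+1}\le\pi X_j/2+\mu D_j\le2D_j$. For $|1-t|\le3\mu$, the derivative of $\sin(\pi t/2)$ has modulus at most $8\mu$. Thus for $j\ge j_0$ we have $X_{j+1}\le9\mu D_j$ and $D_{j+2}\le17\mu D_j$. This gives $D_n\le4(17\mu)^{n/3}\le n^{-6n}$.
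\end{proof}

\subsection{Hiding One Path of Tokens}\label{sec:thread}
Fix a target challenge $b^*$, a path $v_1\to\dots\to v_L$ with $v_\ell$ in layer $\ell$, and a channel $k_0$ of $v_L$. Write $C_\ell=C(v_\ell)$ and $C_0=\emptyset$. A challenge \emph{matches to depth $\ell$} if it agrees with $b^*$ on $C_\ell$.

Let $1\le m<L$ and $m\le n$. The \emph{increments} of the path are the set $C_1$ and the sets $C(w)\setminus C_\ell$, where $1\le\ell<m$ and $w$ is any child of $v_\ell$. We call the path \emph{$m$-slow} if each increment has at most $\frac12\log_2n$ pixels, and we assume this from now on. Let $\B$ consist of the challenges that agree with $b^*$ outside a single increment. Then $b^*\in\B$ and
\[
|\B|\le(1+dm)\sqrt n=O(n^{3/2}).
\]

The \emph{exact table} of a device is defined for $b\in\B$ by $s_j(b)=b_j\mathbf1$ at pixels and
\begin{equation}\label{eq:table}
\theta_w(b)=\phi_w+\sum_{v\to w}W_{wv}s_v(b),\quad s_w(b)=\sq(\theta_w(b))
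\end{equation}
at tokens. We now define experiments $H_1,\dots,H_L$. Experiment $H_j$ samples a device and computes a table by Eq.~\ref{eq:table}, layer by layer, with one change. If $w$ is a child of $v_\ell$ and $b$ matches to depth $\ell$, the term $W_{wv_\ell}s_{v_\ell}(b)$ is replaced by a vector $y_w\in\T^K$, the same for all such $b$. For $\ell<j$, the vector $y_w$ is fresh and uniform. For $\ell\ge j$,
\begin{equation}\label{eq:y}
y_w=\frac{\lfloor qW_{wv_\ell}\rfloor\,s_{v_\ell}(b^*)+e_w+f_w}{q},
\end{equation}
where $e_w\sim\chi^K$ and the uniform vector $f_w\in[0,1)^K$ are fresh. Each coordinate of Eq.~\ref{eq:y} is within
\begin{equation}\label{eq:close}
(K+n^2+1)/q\le3K^{-4}
\end{equation}
of the same coordinate of $W_{wv_\ell}s_{v_\ell}(b^*)$. In every experiment, $\theta_w(b)$ depends on $b$ only through its restriction to $C(w)$.

A \emph{rival at depth $\ell$} is a challenge in $\B$ that matches to depth $\ell-1$ but not to depth $\ell$. Channel $k$ is \emph{separated at depth $\ell$} if, for every such rival $b$, the difference
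\[
\theta_{v_\ell,k}(b)-\theta_{v_\ell,k}(b^*)
\]
has distance at least $2\kappa$ from $\{0,1/2\}$. A run of an experiment is \emph{good} if
\begin{enumerate}
\item all tokens are regular,
\item all phases in the table have margin at least $\delta$, and
\item at each depth $\ell<L$, at least $K/2$ channels are separated.
\end{enumerate}

The \emph{record} of a run contains the coefficients of all tokens except $v_1$, and all vectors $s_w(b)$ with $b\in\B$ except those of two kinds. It omits $s_{v_\ell}(b)$ when $b$ matches to depth $\ell$, and it omits every $s_{v_L}(b)$. A good run outputs its record and the bit $s_{v_L,k_0}(b^*)$. Any other run outputs $\bot$. All experiments run in polynomial time.

Let $G$ be the event that $H_1$ is good. On this event, the table describes the physical device.

\begin{lem}\label{lem:good}
$\Pr[G]\ge1-O(n^{-3/2})$. On $G$, for every $b\in\B$, every environment, and every value of the noise, each field $z_{w,k}$ satisfies Eq.~\ref{eq:basin} with $s=s_{w,k}(b)$, and $\|u_w-s_w(b)\|_\infty\le7\mu$.
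\end{lem}
\begin{proof}
The second statement follows by induction on the layer. By Eq.~\ref{eq:close}, the phases $\phi_w+\sum_vW_{wv}s_v(b)$ have margin at least $\delta/2$, so Lemmas \ref{lem:token} and \ref{lem:switch} apply. The noise floor adds at most $\eta\le\mu$.

For the first statement, it suffices to show that the exact table is good with margin $2\delta$ in place of $\delta$. In that case Eq.~\ref{eq:close} and induction show that $H_1$ has the same signs, the same separated channels, and margins at least $\delta$.

Regularity fails with probability at most $K^2\cdot K^{-3}+O(K^3)e^{-\ln^2K}=O(1/K)$. Every phase in the exact table is uniform, by Lemma \ref{lem:law}. So some margin is below $2\delta$ with probability at most $8\delta K^2|\B|=O(n^{-3/2})$.

For separation, condition on all moduli $|p_{w,k}|$, assumed to be at least $K^{-3/2}$. We claim that, except with probability $2^{-\Omega(K)}$, we have $s_w(b)\ne s_w(b^*)$ whenever $b\in\B$ differs from $b^*$ on $C(w)$. This is true at pixels. Suppose it holds in the layers before $w$, and condition on those layers. Then some parent $v$ has $s_v(b)\ne s_v(b^*)$. By Lemmas \ref{lem:wrap} and \ref{lem:law}, each difference $\theta_{w,k}(b)-\theta_{w,k}(b^*)$ has density within $2^{-K}$ of $1$. It is independent of the uniform phase $\theta_{w,k}(b^*)$, and different channels are independent. Hence $s_w(b)=s_w(b^*)$ has probability at most $(2/3)^K$, and a union bound proves the claim.

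Under the same conditioning with $w=v_\ell$, each channel independently fails to be separated with probability at most $9\kappa|\B|=O(n^{-1/4})$. More than half of them fail with probability $2^{-\Omega(K)}$.
\end{proof}

\begin{lem}\label{lem:hybrid}
A circuit of size $t$ distinguishes the outputs of $H_j$ and $H_{j+1}$ with advantage at most $\Adv(\poly(t,n))+2^{-2n}$. In a good run of $H_L$, the output bit is uniform given the record.
\end{lem}
\begin{proof}
Put $\alpha_1=\phi_{v_1}$, and $\alpha_j=y_{v_j}$ for $j\ge2$. We describe $v_1$ by $\phi$, $|p|$ and $\widetilde T$, as in Lemma \ref{lem:law}. Then in $H_j$ the vector $\alpha_j$ is uniform and independent of everything else sampled for layers $1,\dots,j$. It enters the table only as a summand of $\theta_{v_j}(b)$, for those $b$ that match to depth $j-1$. In particular, it has no effect on which channels are separated at depth $j$.

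In $H_L$, adding $1/2$ to $\alpha_{L,k_0}$ preserves the distribution, goodness, and the record, and it flips the output bit. This proves the second statement.

\emph{Finding a secret.} Let $j<L$. The experiments $H_j$ and $H_{j+1}$ generate layers $1,\dots,j$ identically. If fewer than $K/2$ channels are separated at depth $j$, both output $\bot$. Otherwise put $x=\theta_{v_j}(b^*)$, and call channel $k$ \emph{free} if it is separated and $|x_k-1/4|<\kappa$. Each separated channel is free independently with probability $2\kappa$. The expected number of free channels is at least $K\kappa=n^{5/4}$, so there are at least $n$ except with probability $\exp(-n^{5/4}/8)$. Let $J$ be the first $n$ of them.

For $k\in J$, change $\alpha_{j,k}$ so that $x_k$ becomes $1/2-x_k$. This reflection preserves the distribution, the set of free channels, and $\mar(x_k)$. It flips $s_{v_j,k}(b^*)$. The phase of a rival is $x_k+c$, where $\mar(1/4+c)\ge2\kappa$ by separation. That phase therefore keeps its sign, and has margin at least $\kappa\ge\delta$ both before and after the reflection. All other phases in layers $1,\dots,j$ are unchanged.

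It follows that the restriction of $s_{v_j}(b^*)$ to $J$ is uniform in $\{\pm1\}^n$, conditionally on $J$, on its other coordinates, and on the record and the goodness of layers $1,\dots,j$. Later layers use $s_{v_j}(b^*)$ only through the vectors $y_w$ for the children $w$ of $v_j$.

\emph{Embedding LWE.} Given an instance $(A,c)$, generate layers $1,\dots,j$, find $J$, and discard the signs $s_{v_j,k}(b^*)$ for $k\in J$. Sample $p_w$ for each child $w$ of $v_j$, and output $\bot$ if some entry has modulus below $K^{-3/2}$. Assign to each child its own block $(A_w,c_w)$ of $K$ rows.

Sample $T_{wv_j}$ conditionally on the columns $J$ of $\lfloor qW_{wv_j}\rfloor$ being congruent to $A_w$ modulo $q$. By Lemma \ref{lem:wrap}, every residue has probability $(1\pm2^{-K})/q$. So entrywise rejection sampling takes polynomial time, and the resulting coefficients are within $dKn2^{-K}$ of their true distribution.

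In Eq.~\ref{eq:y}, use $c_w$ in place of the sum of $e_w$ and the contribution of the columns $J$. Complete the experiment from there, using Eq.~\ref{eq:y} in all later layers. If $c=As+e$, this reproduces $H_j$, with $s$ in the role of the discarded signs. If $c$ is uniform, each $y_w$ is uniform on $\T^K$ and independent of the rest, which reproduces $H_{j+1}$. The statistical errors total less than $2^{-2n}$.
\end{proof}

\subsection{Answering Chosen Challenges}\label{sec:queries}
The record covers only polynomially many challenges. We now show that it suffices to imitate the device on all challenges that do not match to depth $m$, including those on which the device is unreliable.

\begin{lem}\label{lem:sim}
There is a polynomial-time simulator with the following property. On $G$, given the record and any query whose challenge does not match to depth $m$, its answer is within $2^{-2n}$ in distribution of the answer of the device.
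\end{lem}
\begin{proof}
Let $b$ be the challenge, and let $j\le m$ be the least depth to which it does not match. Call $v_1,\dots,v_{j-1}$ \emph{hidden}. If $j=1$, the only \emph{border} token is $v_1$. Otherwise the border tokens are the children of hidden tokens that are not themselves hidden.

For a border token $w$, let $b^w$ equal $b$ on $C(w)$ and $b^*$ elsewhere. If $w=v_1$, then $b^w$ differs from $b^*$ only in $C_1$. If $w$ is a child of a hidden $v_\ell$, it differs only in $C(w)\setminus C_\ell$, and $\ell<m$. In both cases $b^w\in\B$. The only border token on the path is $v_j$. Since $j<L$ and $b^{v_j}$ does not match to depth $j$, the record contains $s_w(b^w)$ for every border token.

The simulator feeds $s_{w,k}(b^w)$ into switch $k$ of each border token $w$. It skips the hidden tokens and evaluates all others by Eq.~\ref{eq:device}. Throughout, it uses the given environment and fresh noise. This is possible because none of the other tokens is $v_1$ or has a hidden parent. Layer $L$ contains no hidden token, so the answer is complete.

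In the device, the fields at a border token $w$ are the same on $b$ as on $b^w$. By Lemma \ref{lem:good}, $z_{w,k}$ satisfies Eq.~\ref{eq:basin} with sign $s_{w,k}(b^w)$, whatever the earlier noise. By Lemma \ref{lem:switch}, replacing $z_{w,k}$ by this sign moves the switch output by at most $n^{-6n}$. After the noise floor is added, its distribution changes by at most $2^nn^{-6n}$. At most $K^2$ such replacements turn the device into the simulator.
\end{proof}

\begin{thm}\label{thm:main}
Fix a network, an $m$-slow path, a channel $k_0$, and a target $b^*$. Let $r=r_{v_L,k_0}(b^*)$, and let $r'$ be an independent uniform sign. There is an event $G$, determined by the device and auxiliary coins, with $\Pr[G]\ge1-O(n^{-3/2})$ and the following properties.
\begin{enumerate}
\item On $G$, the output $u_{v_L,k_0}$ on $b^*$ is within $7\mu$ of $r$, for every environment and every value of the noise.
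\item Let $\mathcal A$ be an attacker of size $t$ that is given a sign and the coefficients of all tokens except $v_1$. If none of its challenges agrees with $b^*$ on $C_m$, then
\begin{multline*}
\big|\Pr[G,\ \mathcal A(r)=1]-\Pr[G,\ \mathcal A(r')=1]\big|\\
\le\Delta(t):=2L\,\Adv(\poly(t,n))+t2^{-n}.
\end{multline*}
\end{enumerate}
In particular, under the LWE assumption, a polynomial-size attacker with this access predicts $r$ with probability at most $1/2+O(n^{-3/2})$.
\end{thm}
\begin{proof}
Lemma \ref{lem:good}, applied without perturbations or noise, gives $r=s_{v_L,k_0}(b^*)$ on $G$. Applied in general, it gives part 1.

For part 2, consider two tests on the output of an experiment. Both reject $\bot$ and otherwise run $\mathcal A$ against the simulator. The first gives $\mathcal A$ the output bit, and the second gives it a fresh sign. By Lemma \ref{lem:sim}, their acceptance probabilities on $H_1$ are within $t2^{-2n}$ of the two probabilities in the statement. By Lemma \ref{lem:hybrid}, each changes by at most $L(\Adv(\poly(t,n))+2^{-2n})$ from $H_1$ to $H_L$, and on $H_L$ they are equal.

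For the last statement, let $\mathcal A$ accept when the prediction equals the sign it was given.
\end{proof}

The device is fixed before the attacker is chosen. Its size and precision do not depend on the polynomial that bounds the number of queries.

\subsection{Strongly Nonlinear Slabs}\label{sec:slab}
A \emph{slab} of dimension $D\in\{1,2\}$, side $S$ and depth $L$, with $2\le S,L\le n$, has a copy of $\Z_S^D$ in every layer. The token at $x$ is lit by the vertices $x+\{0,1\}^D$ of the previous layer. Each output pixel has a cone of size
\[
\Lambda=\min(L+1,S)^D.
\]

\begin{cor}\label{cor:slab}
Fix an output pixel of a slab. With $2^\Lambda$ queries, one can predict its nominal bit on a fresh uniform challenge with probability $1-O(n^{-3/2})$. Under the LWE assumption, a polynomial-size attacker that makes $Q$ queries before seeing the challenge succeeds with probability at most
\begin{equation}\label{eq:threshold}
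\tfrac12+Q\,2^{-\Lambda'}+O(n^{-3/2}),
\end{equation}
where
\[
\Lambda'=\begin{cases}\min(L,S),&D=1,\\ \min(L,S,\lfloor\frac15\log_2n\rfloor)^2,&D=2.\end{cases}
\]
Hence the pixel is learnable in polynomial time if and only if $\Lambda=O(\log n)$.
\end{cor}
\begin{proof}
For the upper bound, query each pattern on the cone once. Every path is $1$-slow, so part 1 of Theorem \ref{thm:main} bounds the error of each table entry.

For the lower bound, take any path to the pixel. It has $|C_\ell|=\min(\ell+1,S)^D$. If $D=1$, increments have at most two pixels, and we take $m=L-1$. If $D=2$, take $m=\min(L,\lfloor\frac15\log_2n\rfloor)-1$. Increments then have at most $\max(4,2m+1)\le\frac12\log_2n$ pixels. In both cases the path is $m$-slow and $|C_m|=\Lambda'$.

The target is independent of the queries, so some query agrees with it on $C_m$ with probability at most $Q2^{-\Lambda'}$. For each target, stop the attacker just before such a query and apply Theorem \ref{thm:main}. Averaging gives Eq.~\ref{eq:threshold}. Finally, $\Lambda'/\log n$ is unbounded whenever $\Lambda/\log n$ is.
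\end{proof}

For $D=1$ we have $\Lambda'\ge\Lambda-1$, so no efficient attack saves more than a constant factor in queries over exhaustive read-out. For a wide two-dimensional mask, hardness begins at depth $\omega(\sqrt{\log n})$. Slabs this thin need no internal noise.

\begin{cor}\label{cor:noiseless}
If $L\le\log_2n$, Theorem \ref{thm:main} and Corollary \ref{cor:slab} remain true when the noise floor is present only in layer $L$.
\end{cor}
\begin{proof}
Only the last paragraph of the proof of Lemma \ref{lem:sim} changes. On fields of modulus at most $2$, a layer of regular tokens is Lipschitz in the maximum norm with constant $2^n\poly(n)\le4^n$. The replacements therefore move the final fields by at most $L4^{nL}n^{-6n}\le Ln^{-4n}$. The noise in layer $L$ turns this into a distance of at most $K^22^nLn^{-4n}\le2^{-2n}$.
\end{proof}

Thus a deterministic two-dimensional slab with $S=n$ and $L=\lfloor\log_2n\rfloor$ cannot be efficiently PAC-learned, even from responses accurate to $2^{-n}$. This gives a negative answer for the strongly nonlinear entries of the table in \cite{AGD}. It applies to PAC learning of non-integrated PUFs as well, since the challenge distribution may be concentrated on one laser orientation.

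To obtain a strong PUF with negligible failure probability, place $M=n^2$ independent slabs with $D=1$ and $S=L=N$ behind the same mask. The response consists of one output bit from each slab.

\begin{cor}\label{cor:strong}
Fix $\rho>0$, and let $\omega(\log n)\le N\le n/2$.
\begin{enumerate}
\item With probability at least $1-2^{-n}$ over manufacture, on every challenge and in every environment, at most $\rho M$ response bits differ from their nominal values.
\item Assume LWE. A polynomial-size attacker that names a target, and then queries any other challenges, predicts more than $(1/2+\rho)M$ of the target's nominal bits with negligible probability.
\item If $\Adv(t)\le2^{-2N}$ for every $t=\poly(n)$, the same holds when the attacker chooses an unqueried target after making its queries.
\end{enumerate}
\end{cor}
\begin{proof}
Take $m=L-1$, so that $C_m$ is the whole mask. For a fixed target, the events $G_1,\dots,G_M$ of the slabs are independent. More than $\rho M/2$ of them fail with probability $e^{-\Omega(M)}$. A union bound over the $2^N$ targets proves part 1.

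For part 2, change the string against which the prediction is scored, one position at a time. If $G_j$ holds, replace bit $j$ by a fresh sign. Each step changes the success probability by at most $\Delta(\poly(n))$. This follows from Theorem \ref{thm:main} for slab $j$, because an attacker can sample the other slabs and their events itself. After all steps, the bits at good positions are independent of the prediction, and a Chernoff bound gives success probability $e^{-\Omega(M)}$. The original probability is thus at most $M\Delta(\poly(n))+e^{-\Omega(M)}$.

For part 3, apply this bound to each target, stopping the attacker if it queries that target. The sum over all $2^N$ targets is negligible.
\end{proof}

The hypothesis of part 3 follows from subexponential hardness of LWE when $N$ is a small power of $n$.

\subsection{Media That Tolerate Constant Drift}\label{sec:drift}
Our device tolerates perturbations of inverse-polynomial size. We finish by showing that constant tolerance is incompatible with security, whatever the physics. The proof combines the low-degree approximation of noise-stable functions \cite{KOS} with random features \cite{RR} and the usual analysis of least-mean-squares regression \cite{CLW}. Spectral attacks on PUFs such as \cite{GTFS} expand the response in the challenge. Here we expand it in the disorder.

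Let $f(x,b)\in[-1,1]$ be the response to challenge $b$ of a device with standard Gaussian disorder $x\in\R^P$. Challenges follow an arbitrary distribution. For $0<\sigma\le1$, the drifted device is $x'=\sqrt{1-\sigma^2}\,x+\sigma x''$, where $x''$ is an independent copy of $x$. Define the instability
\[
\nu=\tfrac12\E\big[(f(x,b)-f(x',b))^2\big].
\]
Observed responses may contain noise of conditional mean zero and variance at most one.

\begin{thm}\label{thm:drift}
Let $0<\alpha\le1/2$, $k=\lceil2\sigma^{-2}\ln(1/\alpha)\rceil$, and $R=\binom{P+k}{k}$. From $Q=\lceil R/\alpha^2\rceil$ random CRPs, linear regression produces a predictor with expected squared error at most $\nu+10\alpha$. It uses $\poly(R,1/\alpha)$ arithmetic operations and evaluations of $f$.
\end{thm}
\begin{proof}
Let $c_j$ be the squared norm of the degree-$j$ Hermite component of $f(\cdot,b)$, averaged over $b$. With $\lambda=\sqrt{1-\sigma^2}$, we have $\nu=\sum_j(1-\lambda^j)c_j$ and $\sum_jc_j\le1$. Hence $\sum_{j>k}c_j\le\nu+\lambda^k\le\nu+\alpha$.

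Let $\mathcal K(x,y)=\sum_hh(x)h(y)$, summed over the $R$ orthonormal Hermite polynomials of degree at most $k$. The learner samples $F=\lceil R/\alpha\rceil$ devices $x_1,\dots,x_F$ of its own. Define
\[
\psi(b)=\frac{(f(x_j,b))_{j\le F}}{\sqrt F},\qquad\beta^*=\frac{(\mathcal K(x,x_j))_{j\le F}}{\sqrt F}.
\]
Then $\|\psi(b)\|\le1$ and $\E\|\beta^*\|^2=R$. Given $x$ and $b$, the mean of $\langle\beta^*,\psi(b)\rangle$ is the part of $f(x,b)$ of degree at most $k$. Its variance averages to at most $R/F\le\alpha$. So $\beta^*$ has expected squared error at most $\nu+2\alpha$.

Start from $\beta_1=0$. On the CRP $(b_t,y_t)$, set
\[
\beta_{t+1}=\beta_t+\alpha\big(y_t-\langle\beta_t,\psi(b_t)\rangle\big)\psi(b_t).
\]
Let $e_t=f(x,b_t)-\langle\beta_t,\psi(b_t)\rangle$, and define $e_t^*$ in the same way from $\beta^*$. Expanding the square and using $2e_t(e_t^*-e_t)\le(e_t^*)^2-e_t^2$ gives
\begin{multline*}
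\E\|\beta_{t+1}-\beta^*\|^2-\E\|\beta_t-\beta^*\|^2\\
\le\alpha\big(\nu+2\alpha-\E e_t^2\big)+\alpha^2\big(\E e_t^2+1\big).
\end{multline*}
Summing over $t\le Q$, we find that the average of $(1-\alpha)\E e_t^2$ is at most $\nu+3\alpha+R/(\alpha Q)\le\nu+4\alpha$. Since $\nu\le1$, a uniformly chosen iterate $\beta_t$ has error at most $\nu+10\alpha$.
\end{proof}

For constant $\sigma$ and $\alpha$, the number $R$ is polynomial in $P$. The theorem does not cover designs with stored helper data, whose responses depend on the enrolled disorder as well as the current one.

\section{Conclusion}
\subsection{Results}
A random scattering token followed by Kerr elements computes a nearly uniform affine map modulo one and rounds the result. Theorem \ref{thm:main} shows that, in a network of such tokens whose light cones grow slowly, predicting an output is as hard as LWE. This holds under chosen challenges and attacker-controlled perturbations. For slabs, Eq.~\ref{eq:threshold} shows that efficient learning is possible only while a light cone is small enough to tabulate. Corollary \ref{cor:strong} gives a reliable and unforgeable strong PUF whose arithmetic is done entirely by light. Theorem \ref{thm:drift} extends the regression attack to all efficiently simulable media that tolerate constant drift, and so explains why our tolerances must vanish with $n$.

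\subsection{Future Work}
Our results are asymptotic. The nonlinearity $\gamma=K^{10}$ and the tolerance $\eta=K^{-14}$ are polynomial, but they are far from practical, and reducing them is the main engineering question. We have also addressed only modeling attacks, not the difficulty of physically measuring or copying the hidden token.

The proof uses four features of the model: forward propagation through lumped elements, binary masks, level-restoring switches, and the absence of stray light between tokens that are not adjacent. It does not show that a bulk Kerr medium without switches is secure. Nor does it cover a device whose first token is lit by the whole mask, since such a device has no slow path. Either extension would bring the theorem closer to existing experiments.

\begin{thebibliography}{99}
\bibitem{PRTG} R. Pappu, B. Recht, J. Taylor, and N. Gershenfeld, ``Physical one-way functions,'' \emph{Science}, vol. 297, 2002.
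\bibitem{RSS} U. R\"uhrmair et al., ``Modeling attacks on physical unclonable functions,'' in \emph{ACM CCS}, 2010.
\bibitem{Becker} G. T. Becker, ``The gap between promise and reality: On the insecurity of XOR arbiter PUFs,'' in \emph{CHES}, 2015.
\bibitem{JHR} C. Jin et al., ``FPGA implementation of a cryptographically-secure PUF based on learning parity with noise,'' \emph{Cryptography}, vol. 1, 2017.
\bibitem{WXO} Y. Wang, X. Xi, and M. Orshansky, ``Lattice PUF: A strong physical unclonable function provably secure against machine learning attacks,'' in \emph{IEEE HOST}, 2020.
\bibitem{RHU} U. R\"uhrmair et al., ``Optical PUFs reloaded,'' Cryptology ePrint Archive, 2013/215.
\bibitem{AGD} A. Albright, B. Gelfand, and M. Dixon, ``Polynomial bounds for learning noisy optical physical unclonable functions and connections to learning with errors,'' arXiv:2308.09199, 2023.
\bibitem{aSi} V. Kilic et al., ``Machine learning resistant amorphous silicon physically unclonable functions (PUFs),'' arXiv:2402.02846, 2024.
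\bibitem{SZB} M. J. Song, I. Zadik, and J. Bruna, ``On the cryptographic hardness of learning single periodic neurons,'' in \emph{NeurIPS}, 2021.
\bibitem{DV} A. Daniely and G. Vardi, ``Hardness of learning neural networks with natural weights,'' arXiv:2006.03177, 2020.
\bibitem{CGKM} S. Chen, A. Gollakota, A. R. Klivans, and R. Meka, ``Hardness of noise-free learning for two-hidden-layer neural networks,'' arXiv:2202.05258, 2022.
\bibitem{DGKP} A. Das, S. Gollapudi, R. Kumar, and R. Panigrahy, ``On the learnability of deep random networks,'' arXiv:1904.03866, 2019.
\bibitem{AHS} S. Arunachalam, Q. Huang, and M. Sinha, ``Learning random quantum circuits and the emergence of pseudorandomness,'' arXiv:2609.39821, 2026.
\bibitem{BPR} A. Banerjee, C. Peikert, and A. Rosen, ``Pseudorandom functions and lattices,'' in \emph{EUROCRYPT}, 2012.
\bibitem{GGM} O. Goldreich, S. Goldwasser, and S. Micali, ``How to construct random functions,'' \emph{J. ACM}, vol. 33, 1986.
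\bibitem{BW} D. Boneh and B. Waters, ``Constrained pseudorandom functions and their applications,'' in \emph{ASIACRYPT}, 2013.
\bibitem{Goodman} J. W. Goodman, \emph{Speckle Phenomena in Optics}. Roberts and Company, 2007.
\bibitem{Ikeda} K. Ikeda, ``Multiple-valued stationary state and its instability of the transmitted light by a ring cavity system,'' \emph{Opt. Commun.}, vol. 30, 1979.
\bibitem{Slavik} R. Slav\'ik et al., ``All-optical phase and amplitude regenerator for next-generation telecommunications systems,'' \emph{Nature Photonics}, vol. 4, 2010.
\bibitem{Regev} O. Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' \emph{J. ACM}, vol. 56, 2009.
\bibitem{Mic} D. Micciancio, ``On the hardness of learning with errors with binary secrets,'' \emph{Theory of Computing}, vol. 14, no. 13, 2018.
\bibitem{KOS} A. R. Klivans, R. O'Donnell, and R. A. Servedio, ``Learning geometric concepts via Gaussian surface area,'' in \emph{FOCS}, 2008.
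\bibitem{RR} A. Rahimi and B. Recht, ``Weighted sums of random kitchen sinks,'' in \emph{NeurIPS}, 2008.
\bibitem{CLW} N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, ``Worst-case quadratic loss bounds for prediction using linear functions and gradient descent,'' \emph{IEEE Trans. Neural Networks}, vol. 7, 1996.
\bibitem{GTFS} F. Ganji, S. Tajik, F. F\"a\ss ler, and J.-P. Seifert, ``Strong machine learning attack against PUFs with no mathematical model,'' in \emph{CHES}, 2016.
\end{thebibliography}

\end{document}
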